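# A Note on Node Aggregation and the Worst-Case Number of Benders Cuts

Claude

*Autonomous unpublished manuscript*

In [15], Shapiro joins Zipkin's node aggregation [18] to Benders decomposition for capacitated plant location. He bounds the error at termination, observes that the standard convergence argument is lost, and proposes returning to the unaggregated subproblem from time to time. This note asks what aggregation does to the number of iterations, and whether cuts from any other source could do better.

We fix the customers, with their demands and a metric, and allow any plants whose unit costs are bounded and Lipschitz in that metric. If its prices are rounded down, the aggregated method closes the gap to ε in at most Φ(ε/45) iterations, where Φ is an explicit function of the customers alone. Conversely, for every set of customers there are plants for which at least Φ(250ε) Benders cuts are needed, however they are found. In the worst case over plants, aggregation is therefore an optimal way to generate cuts, up to a constant factor in the tolerance. We also give instances where one aggregated cut nearly closes the gap, while the unaggregated method needs exponentially many iterations.

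The model, with customer set $N=\{1,\dots,n\}$, is

$$R=\min \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+\sum_{i=1}^m f_iy_i$$

$$\text{s.t.}\quad \sum_i x_{ij}=d_j,\qquad \sum_j x_{ij}\le K_iy_i,\qquad x_{ij}\ge0,\qquad y_i\in\{0,1\}. \tag{1}$$

The demands are positive and are scaled to sum to 1. We write $\langle g\rangle=\sum_j d_jg_j$. The customers carry a metric $\rho$ of diameter at most 1, and we put

$$L=\{g\in[0,1]^N:\ |g_j-g_l|\le\rho(j,l)\ \text{ for all } j,l\}.$$

Plant data are *admissible* if $f_i\ge0$, $K_i>0$, $\sum_iK_i\ge1$, and every cost row $c_i=(c_{ij})_j$ lies in $L$. After scaling, this covers any unit cost that is a production cost plus a distance. The number of plants is unrestricted.

Any pair $(u,v)$ with $u_j-v_i\le c_{ij}$ and $v\ge0$ gives a Benders cut

$$\nu\ge\langle u\rangle+\sum_i(f_i-K_iv_i)y_i. \tag{2}$$

We call the cut with $u=0$, $v=0$ *trivial*. The master problem minimizes $\nu$ over binary $y$ with $\sum_iK_iy_i\ge1$, subject to a family of cuts. The family is an *ε-certificate* if the master value $V$ is at least $R-\varepsilon$.

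We will also consider *strong* cuts, which arise when the constraints $x_{ij}\le d_jy_i$ are added to (1). For these, $u_j-v_i-\psi_{ij}\le c_{ij}$ with $v,\psi\ge0$, and the coefficient of $y_i$ is $f_i-K_iv_i-\sum_jd_j\psi_{ij}$. Unless we say otherwise, a cut has the form (2).

Following Francis and Lowe [6], we measure how well the customers can be aggregated by the $s$-median errors

$$E_s=\min_{Z\subseteq N,\ 1\le|Z|\le s}\ \sum_jd_j\rho(j,Z),\qquad E_0=1.$$

Let $S(\varepsilon)$ be the least $s$ with $E_s\le\varepsilon$.

Given $0<\varepsilon<1$, put $\eta=\varepsilon/3$ and $S=S(\eta)$, and let $o_1,\dots,o_S$ be centers attaining $E_S$. Partition $N$ into sets $N_s$ by nearest center. For $j\in N_s$ let $b_j=\rho(j,o_s)$, so that $\langle b\rangle\le\eta$. The aggregated data are

$$\bar d_s=\sum_{j\in N_s}d_j,\qquad \bar c_{is}=c_{io_s}=\min_{j\in N_s}(c_{ij}+b_j).$$

This is Shapiro's rule applied to the costs $c_{ij}+b_j$, which change the objective of (1) only by a constant. For a trial solution $\tilde y$, the aggregated subproblem and its dual are

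$$\min\Big\{\sum_{i,s}\bar c_{is}w_{is}:\ \sum_iw_{is}=\bar d_s,\ \sum_sw_{is}\le K_i\tilde y_i,\ w\ge0\Big\},\tag{TP$_A$}$$

$$\max\Big\{\sum_s\bar d_sp_s-\sum_iK_i\tilde y_iq_i:\ p_s-q_i\le\bar c_{is},\ q\ge0\Big\}.\tag{TD$_A$}$$

We normalize an optimal dual solution as follows. Subtract the least $q_i$ of an open plant from every $p_s$ and from the $q_i$ of every open plant. Then raise each $p_s$ to $\min\{\bar c_{is}+q_i:\tilde y_i=1\}$, adjusting the $q_i$ of closed plants as needed. Neither step lowers the objective, because $\sum_iK_i\tilde y_i\ge1$. Afterwards

$$0\le p_s\le1,\qquad |p_s-p_{s'}|\le\rho(o_s,o_{s'}). \tag{3}$$

The new step is to round $p_s$ down to a multiple $\hat p_s$ of $\Delta_s=\eta/(S\bar d_s)$. With $w$ optimal in (TP$_A$), we then set, for $j\in N_s$,

$$\tilde x_{ij}=w_{is}d_j/\bar d_s,\qquad u_j=\hat p_s-b_j,\qquad v_i=\max_s(\hat p_s-\bar c_{is})^+. \tag{4}$$

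**Lemma 1:** The pair $(u,v)$ in (4) gives a valid cut, and $(\tilde x,\tilde y)$ is feasible in (1). The cost of $(\tilde x,\tilde y)$ exceeds the value of the cut at $\tilde y$ by at most $\varepsilon$.

**Proof:** We have $u_j-v_i\le\bar c_{is}-b_j\le c_{ij}$, so the cut is valid. Primal feasibility follows by summation, as in [15].

Let $F$ be the value of (TP$_A$) plus the fixed charges of $\tilde y$. Since $c_{ij}\le\bar c_{is}+b_j$, the cost of $(\tilde x,\tilde y)$ is at most $F+\eta$. Since $v_i\le q_i$ for open plants, the cut has value at least $F-\sum_s\bar d_s\Delta_s-\langle b\rangle\ge F-2\eta$ at $\tilde y$. ||

The resulting method is shown in Figure 1. By Lemma 1, it stops as soon as it produces a cut that the master problem already implies.

> 0. Start the master problem with the trivial cut.
> 1. Solve the master problem for $V$ and $\tilde y$.
> 2. Solve (TP$_A$), normalize and round its prices, and apply (4).
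> 3. If $(\tilde x,\tilde y)$ costs at most $V+\varepsilon$, stop. Otherwise add the cut and return to step 1.
>
> **Figure 1: Rounded Aggregated Method**

Let $I(\varepsilon)$ be the largest number of iterations of this method, over all admissible plant data and all ways of breaking ties. Let $T(\varepsilon)$ be the largest size, over all admissible plant data, of a smallest ε-certificate. The final master problem is an ε-certificate with one cut per iteration, so $T(\varepsilon)\le I(\varepsilon)$.

To describe these two numbers, draw customers $z_1,z_2,\dots$ independently with probabilities $d_j$. Multiply together the distances from each draw to the nearest earlier one, and define

$$A_k=\mathbb E\prod_{a=2}^k\rho\big(z_a,\{z_1,\dots,z_{a-1}\}\big),\qquad \Phi(\varepsilon)=\max_{k\ge0}\frac{A_k}{\varepsilon^k}.$$

Here $A_0=A_1=1$, and $A_k=0$ for $k>n$. Conditioning on the first $k$ draws gives $A_{k+1}\ge E_kA_k$. The maximum is therefore attained at some $k\ge S(\varepsilon)$, and so

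$$\Phi(\varepsilon/t)\ge t^{S(\varepsilon)}\Phi(\varepsilon)\qquad\text{for }t\ge1. \tag{5}$$

The numbers $A_k$ matter because they measure the volume of the set of possible prices. For $z=(z_1,\dots,z_k)$, let

$$Q(z)=\{\tau\in[0,1]^k:\ |\tau_a-\tau_{a'}|\le\rho(z_a,z_{a'})\text{ for all }a,a'\},\qquad W_k=\mathbb E\,\mathrm{vol}\,Q(z),$$

with $W_0=1$. Every $\tau\in Q(z)$ extends to a member of $L$, namely

$$g^{z,\tau}_j=\min\{1,\ \min_a(\tau_a+\rho(z_a,j))\}. \tag{6}$$

In particular, the projection of $Q(z)$ on a set $J$ of coordinates is $Q(z_J)$.

**Lemma 2:** For every $k$, $\ 30^{-k}A_k\le W_k\le2^kA_k$.

**Proof:** Fix $z$ with $k\ge1$, and put $\alpha_a=\rho(z_a,\{z_1,\dots,z_{a-1}\})$ for $a\ge2$. We compare $\mathrm{vol}\,Q(z)$ with $\prod\alpha_a$. Both vanish if a customer is repeated, so assume that the $z_a$ are distinct. Given the earlier coordinates, $\tau_a$ is confined to an interval of length $2\alpha_a$. This proves the upper bound.

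For the lower bound, take a minimum spanning tree on the $z_a$, with edge lengths $\ell_2,\dots,\ell_k$. At level $h=0,1,\dots$, delete the edges longer than $2^{-h}$. By minimality of the tree, points in different components are then more than $2^{-h}$ apart.

Let $h(a)$ be the first level at which $a$ is the least index in its component, and call that component $C_a$. Then $h(1)=0$. The number of $a\ge2$ with $h(a)\le h$ equals the number of edges longer than $2^{-h}$. The edges can thus be numbered so that $\ell_a\le2^{1-h(a)}$. Consider the vectors

$$\tau=\sum_a\xi_a\mathbf 1_{C_a},\qquad 0\le\xi_a\le2^{-h(a)-1}.$$

A point lies in at most one $C_a$ of each level, so $\tau\in[0,1]^k$. If two points are first separated at level $h$, their coordinates differ by at most $\sum_{h'\ge h}2^{-h'-1}=2^{-h}$. Hence $\tau\in Q(z)$. The map $\xi\mapsto\tau$ is triangular with unit diagonal, so

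$$\mathrm{vol}\,Q(z)\ge\tfrac12\prod_{a\ge2}(\ell_a/4). \tag{7}$$

It remains to compare the $\ell_a$ with the $\alpha_a$. For $t>0$, the point $z_1$ and the points with $\alpha_a>t$ are pairwise more than $t$ apart. Delete the tree edges longer than $t$. A closed walk around a component of total length $x$ shows that it contains at most $1+2x/t$ of these points. Therefore

$$\#\{a:\alpha_a>t\}\le\#\{a:\ell_a>t\}+\frac2t\sum_{\ell_a\le t}\ell_a.$$

Integrate against $dt/t$ over $[t_0,\infty)$, where $t_0>0$ is smaller than every distance. This gives $\sum\ln\alpha_a\le\sum\ln\ell_a+2(k-1)$. Since $4e^2<30$, (7) now yields $\mathrm{vol}\,Q(z)\ge30^{-k}\prod\alpha_a$. Taking expectations completes the proof. ||

Next we need to know how these volumes change under aggregation. For a compact convex $Q\subset\mathbb R^k$ with coordinate projections $Q_J$,

$$\mathrm{vol}\Big(Q+\prod_a[-t_a,t_a]\Big)=\sum_J\mathrm{vol}(Q_J)\prod_{a\notin J}2t_a, \tag{8}$$

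where $\mathrm{vol}(Q_\emptyset)=1$. This standard formula follows by adding one segment at a time.

**Lemma 3:** Let $\pi:N\to N$ satisfy $\sum_jd_j\rho(j,\pi j)\le\eta$ for some $\eta\ge0$, and put $\bar W_k=\mathbb E\,\mathrm{vol}\,Q(\pi z_1,\dots,\pi z_k)$. Then

$$\bar W_k\le\sum_{l=0}^k\binom kl W_l(2\eta)^{k-l},$$

and the same inequality holds with $W$ and $\bar W$ interchanged.

**Proof:** Let $t_a=\rho(z_a,\pi z_a)$. By the extension (6), each of $Q(z)$ and $Q(\pi z)$ is contained in the other plus the box $\prod_a[-t_a,t_a]$. Apply (8) and take expectations, using the independence of the draws. ||

The last lemma limits how much a single cut can accomplish. Say that $u\in\mathbb R^N$ *serves* $g$ *within* $\delta$ if $u\le g$ and $\langle g-u\rangle\le\delta$.

**Lemma 4:** If every $g\in L$ is served within $\delta>0$ by some member of a family, then the family has at least $\Phi(30e\delta)$ members.

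**Proof:** Fix a member $u$ and an integer $k\ge1$. For a $k$-element set $J\subseteq N$, let $D_J$ consist of the interior points $\tau$ of $Q(J)$ for which $u$ serves $g^{J,\tau}$ within $\delta$.

Put $\lambda=k/\delta$, and let $X_j-u_j$, $j\in N$, be independent exponential variables with rates $\lambda d_j$. Let $\mathcal E_J$ be the event that $X_J\in D_J$ and that $X_j>g_j^{J,X_J}$ for all $j\notin J$. The vector $g^{J,\tau}$ agrees with $\tau$ on $J$, and it dominates $u$ when $\tau\in D_J$. Hence

$$\Pr(\mathcal E_J)=\Big(\prod_{j\in J}\lambda d_j\Big)\int_{D_J}e^{-\lambda\langle g^{J,\tau}-u\rangle}d\tau\ \ge\ \lambda^ke^{-k}\,\mathrm{vol}(D_J)\prod_{j\in J}d_j.$$

We claim that on $\mathcal E_J$,

$$J=\{j:\ X_j<1\text{ and }X_j<X_l+\rho(l,j)\text{ for all }l\ne j\}.$$

Write $g=g^{J,X_J}$. A customer $j\notin J$ fails the test because $X_j>g_j$. For $j\in J$, we have $X_j<1$, and the inequalities with $l\in J$ hold, because $X_J$ is interior. For $l\notin J$, we have $X_l+\rho(l,j)>g_l+\rho(l,j)\ge g_j=X_j$. This proves the claim.

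The events $\mathcal E_J$ are therefore disjoint, and

$$k!\sum_J\mathrm{vol}(D_J)\prod_{j\in J}d_j\le k!\,(e\delta/k)^k\le(e\delta)^k.$$

As $u$ runs through the family, the sets $D_J$ cover the interior of $Q(J)$. The left sides thus add up to at least $W_k$. By Lemma 2, the family has at least $A_k/(30e\delta)^k$ members. This is also true for $k=0$. ||

We can now match the iteration count of the method with the size of the best possible certificate.

**Theorem 1:** For every finite metric on the customers of diameter at most 1, every positive demand vector of total 1, and every $0<\varepsilon<1$,

$$\Phi(250\varepsilon)\le T(\varepsilon)\le I(\varepsilon)\le\Phi(\varepsilon/45).$$

If strong cuts are allowed, there are admissible plant data for which every ε-certificate still has at least $\Phi(250\varepsilon)/\lceil1/\varepsilon\rceil$ cuts.

**Proof:** We begin with the upper bound. For given plant data, the cut (4) depends only on $\hat p$, and for $\hat p=0$ it is implied by the trivial cut. By (3) and Lemma 1, $I(\varepsilon)$ is at most the number of vectors obtained by rounding points of $Q(o)$, where $o=(o_1,\dots,o_S)$.

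The cells $\hat p+\prod_s[0,\Delta_s)$ of these vectors are disjoint and lie in $Q(o)+\prod_s[-\Delta_s,\Delta_s]$. Let $\pi$ send each customer to its center. By (8),

$$I(\varepsilon)\le\sum_J2^{S-|J|}\frac{\mathrm{vol}\,Q(o_J)}{\prod_{s\in J}\Delta_s}=\sum_{k=0}^S2^{S-k}\Big(\frac S\eta\Big)^k\frac{\bar W_k}{k!}.$$

Lemma 2 gives $W_l\le(2\eta)^l\Phi(\eta)$, so Lemma 3 gives $\bar W_k\le(4\eta)^k\Phi(\eta)$. Consequently, using (5) in the last step,

$$I(\varepsilon)\le2^S\Phi(\eta)\sum_k\frac{(2S)^k}{k!}\le15^S\Phi(\eta)\le\Phi(\eta/15). \tag{9}$$

For the lower bound, choose rows $c_1,\dots,c_m\in L$ such that every member of $L$ is within $\varepsilon/2$ of one of them in the maximum norm. If a family serves all these rows within $2\varepsilon$, then lowering its members by $\varepsilon/2$ gives a family that serves $L$ within $3\varepsilon$. Since $90e<250$, Lemma 4 shows that such a family has at least $\Phi(250\varepsilon)$ members.

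Give plant $i$ the row $c_i$, capacity 2 and fixed charge $2-\langle c_i\rangle\ge1$. Opening any one plant costs exactly 2 in total, and opening more costs at least 2. Thus $R=2$. At the solution that opens only plant $i$, some cut of an ε-certificate has value at least $2-\varepsilon$; that is,

$$\langle u-c_i\rangle\ge2v_i-\varepsilon.$$

Dual feasibility gives $u_j-c_{ij}\le v_i$ for all $j$, and hence $v_i\le\varepsilon$. It follows that $u-\varepsilon$ serves $c_i$ within $2\varepsilon$. This proves $T(\varepsilon)\ge\Phi(250\varepsilon)$.

For strong cuts, choose distinct primes $n_i\ge1/\min_jd_j$. Replace plant $i$ by a block of $n_i$ plants, each with row $c_i$, capacity $1/n_i$ and fixed charge $(\Lambda-\langle c_i\rangle)/n_i$. Because the primes are distinct, the only sets of plants with total capacity exactly 1 are the complete blocks, and each of these has total cost $\Lambda$. Any other feasible set costs at least $(\Lambda-1)(1+1/\prod n_i)$. So $R=\Lambda$ when $\Lambda$ is large.

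Take a strong cut and put $\sigma=\max_j(u_j-c_{ij})$. Since $d_j\ge1/n_i$, each plant $i'$ in block $i$ has $K_{i'}v_{i'}+\sum_jd_j\psi_{i'j}\ge\sigma/n_i$. The value of the cut at block $i$ is thus at most $\Lambda+\langle u-c_i\rangle-\sigma$. If this is at least $\Lambda-\varepsilon$, then $u-\sigma$ serves $c_i$ within $\varepsilon$.

Now $\sigma$ lies between $\max_ju_j-1$ and $\max_ju_j$. Round it up to one of the numbers $\max_ju_j-t\varepsilon$, $t=0,\dots,\lceil1/\varepsilon\rceil-1$. Each cut then contributes $\lceil1/\varepsilon\rceil$ vectors to a family that serves every row within $2\varepsilon$. ||

The theorem can also be expressed through the aggregation errors alone. Put

$$P(\varepsilon)=\prod_{s\ge0}\max\{1,E_s/\varepsilon\}.$$

**Corollary 1:** Under the assumptions of Theorem 1,

$$P(250\varepsilon)\le T(\varepsilon)\le I(\varepsilon)\le P(\varepsilon/24300)^2,$$

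$$2^{S(500\varepsilon)}\le T(\varepsilon)\le I(\varepsilon)\le(1+3/\varepsilon)^{S(\varepsilon/3)}.$$

**Proof:** The inequality $A_{k+1}\ge E_kA_k$ gives $\Phi(t)\ge P(t)\ge2^{S(2t)}$, and both lower bounds follow. The number of rounded vectors is at most $\prod_s(1+1/\Delta_s)$. By the arithmetic-geometric mean inequality, this is at most $(1+1/\eta)^S$.

For the remaining bound, we show by induction that $W_k\le18^k\prod_{0\le s<k}E_{\lfloor s/2\rfloor}$. This is clear for $k\le1$. For $k\ge2$, aggregate to at most $\lfloor k/2\rfloor$ centers with error $E_{\lfloor k/2\rfloor}$. Then $\bar W_l=0$ for $l>k/2$, and the two halves of Lemma 3 give

$$W_k\le\sum_{h\le l\le k/2}\binom kl\binom lhW_h\,(2E_{\lfloor k/2\rfloor})^{k-h}.$$

The binomial factors add up to at most $3^k$, and $18^h2^{k-h}\le6^k$ for $h\le k/2$. Since $E_s$ is nonincreasing, the induction is complete. Lemma 2 now gives $\Phi(t)\le P(t/540)^2$, and we take $t=\varepsilon/45$. ||

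For example, suppose that the customers lie in a Euclidean space of fixed dimension $D$. Then $E_s=O(s^{-1/D})$, and the method takes $\exp(O(\varepsilon^{-D}))$ iterations, whatever the numbers of plants and customers. For equal demands on a regular cubic grid of diameter 1, $E_s$ has order $s^{-1/D}$ for $s\le n/2$. Once $n\ge\varepsilon^{-D}$, both $\ln T(\varepsilon)$ and $\ln I(\varepsilon)$ have exact order $\varepsilon^{-D}$ as $\varepsilon\to0$.

The hard instances in Theorem 1 have very many plants, and those for strong cuts have large fixed charges. The next result shows that exponential growth in $S(\varepsilon)$ needs neither feature, although for strong cuts we then assume a doubling metric.

**Theorem 2:** Let $0<\varepsilon<1$ and $S=S(\varepsilon)$.

(a) If $S\ge8$, there is an admissible instance with $n+1$ plants and $R=\varepsilon/4$ for which every $(\varepsilon/32)$-certificate has at least $e^{S/32}$ cuts.

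(b) Suppose that every ball in $N$ can be covered by $\kappa$ balls of half its radius. There is an admissible instance with at most $2n+1$ plants and $R\le\varepsilon/4$ for which every $\varepsilon/(150\kappa^7)$-certificate of strong cuts has at least $e^{S/(12\kappa^7)}$ cuts.

In both instances the capacities are at most 1, and every plant but one stands at a customer and has unit costs given by $\rho$.

**Proof:** We use the radii of Mettu and Plaxton [11]; see also [1]. For $\theta>0$, define $r_j$ by

$$\sum_ld_l\,(r_j-\rho(j,l))^+=\theta.$$

Then $|r_j-r_l|\le\rho(j,l)$, $\ \theta\le r_j\le1+\theta$, and $d_jr_j\le\theta$. By continuity we can choose $\theta$ so that $\langle r\rangle=\varepsilon/2$.

Scan the customers by increasing radius, and keep $j$ unless a customer already kept is within $2r_j$ of it. The kept set has aggregation error at most $\varepsilon$, so it has at least $S$ members. The balls of radius $r_j$ about its members are disjoint. Each ball contributes at least $\theta$ to $\langle r\rangle$, because $r_l\ge r_j-\rho(j,l)$. Therefore

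$$\theta\le\varepsilon/(2S). \tag{10}$$

Both instances contain a plant 0 with row $r/2\in L$, capacity 1 and no fixed charge. Relative to plant 0, a plant at $j$ can save

$$\gamma_{jl}=(r_l/2-\rho(j,l))^+\le\tfrac12(r_j-\rho(j,l))^+$$

per unit of demand at $l$. It can thus save at most $\theta/2$ in all.

(a) Place a plant with capacity 1 and fixed charge $\theta/2$ at every customer. Then $R=\langle r\rangle/2=\varepsilon/4$. By (10), $M=R/\theta\ge S/2\ge4$.

Choose $y$ at random. Open plant 0, and independently open each plant $j$ with $r_j\ge2\theta$ with probability $d_jr_j/(2\theta)$. Leave the others closed. These probabilities add up to at most $M$.

Fix a cut, and put $\beta_j=\min\{1,2u_j^+/r_j\}$. Dual feasibility gives $u_j-v_0\le\beta_jr_j/2$. It also gives $v_j\ge u_j^+\ge\beta_j\theta$ when $r_j\ge2\theta$. The value of the cut at $y$ is therefore at most

$$\tfrac12\sum_jd_j\beta_jr_j+\tfrac\theta2X,\qquad\text{where } X=\sum_{j\in N}(1-2\beta_j)y_j.$$

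In the expectation of this expression, a customer with $r_j\ge2\theta$ contributes exactly $d_jr_j/4$. Any other customer contributes at most $d_jr_j/4+d_j\theta/2$. The expectation is thus at most $R/2+\theta/2\le5R/8$.

The cut can reach $R-\varepsilon/32=7R/8$ only if $X-\mathbb EX\ge M/2$. From $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{(X-\mathbb EX)/4}\le e^{M/16}$. The event therefore has probability at most $e^{-M/16}\le e^{-S/32}$. A certificate must reach $7R/8$ at every feasible $y$, which proves (a).

(b) Let $\mu_j$ be the demand within distance $r_j/6$ of $j$, and put $\omega_j=\mu_jr_j$. The definition of $r_j$ and (10) give $\omega_j\le6\theta/5\le3\varepsilon/(5S)$.

Say that $j$ and $j'$ *conflict* if $\gamma_{jl}>0$ and $\gamma_{j'l}>0$ for some $l$. Both radii then lie between $r_l/2$ and $3r_l/2$, so $\rho(j,j')<2r_j$ and $r_{j'}>r_j/3$. Select a set $Y$ of mutually nonconflicting customers greedily by decreasing $\omega_j$. Charge each customer $j$ to a conflicting $z\in Y$ with $\omega_z\ge\omega_j$, possibly $j$ itself.

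The customers charged to $z$ lie within $2r_z$ of it, so they can be split into $\kappa^7$ groups of diameter at most $r_z/32$. A group lies within $r_j/6$ of any of its members $j$. It therefore contributes at most $\frac76\omega_j\le\frac76\omega_z$ to $\langle r\rangle$. Hence

$$\Omega=\sum_{z\in Y}\omega_z\ge3\varepsilon/(7\kappa^7).$$

For $z\in Y$, let $G_z(t)=\max\{\sum_l\gamma_{zl}x_l:\ 0\le x_l\le d_l,\ \sum_lx_l\le t\}$. Place two plants at $z$. The small one has capacity $\mu_z/2$ and no fixed charge. The large one has capacity 1 and fixed charge $G_z(1)-G_z(\mu_z/2)$. Different sites make their savings at disjoint sets of customers. When plant 0 and the small plants are open, all $2^{|Y|}$ choices of large plants are therefore optimal, with cost $R=\varepsilon/4-\sum_zG_z(\mu_z/2)$.

Suppose that the large plant at $z$ is half open. The strong formulation allows it to ship half of an optimal solution for $G_z(1)$, while the small plant ships half of an optimal solution for $G_z(\mu_z)$. Compared with either integer choice, this lowers the cost by

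$$\tfrac12\big(G_z(\mu_z)-G_z(\mu_z/2)\big)\ge\omega_z/16.$$

The inequality holds because a shipment of $\mu_z/2$ leaves at least $\mu_z/2$ of the demand within $r_z/6$ of $z$ unserved, and $\gamma_{zl}\ge r_z/4$ there.

Now let one strong cut have value at least $R-\Omega/64$ at two of these optimal solutions, $y$ and $y'$. The cut is affine, and by weak duality it is valid at their midpoint. The sites where $y$ and $y'$ differ thus have total weight $\sum\omega_z\le\Omega/4$. For fixed $y$, Hoeffding's inequality bounds the fraction of such $y'$ by

$$\exp\Big(-\frac{\Omega^2}{8\sum_z\omega_z^2}\Big)\le\exp\Big(-\frac{\Omega}{8\max_z\omega_z}\Big)\le e^{-S/(12\kappa^7)}.$$

Since $\Omega/64\ge\varepsilon/(150\kappa^7)$, part (b) follows. ||

We return finally to the suggestion that unaggregated subproblems be used to secure convergence. By the *exact method* we mean Benders' method started from the trivial cut, with each new cut taken from an optimal dual solution of the unaggregated transportation subproblem. The first example below shows that it can be exponentially slower than the method of Figure 1. The second has only one customer, so aggregation changes nothing, and it shows that rounding cannot simply be omitted.

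**Theorem 3:** For every $k\ge1$ there are admissible instances with the following properties, for all choices of optimal master and dual solutions.

(a) There are $40k$ plants, $E_1\le1/k$, and a single one-node aggregated cut is a $(1/k)$-certificate. The exact method has $R-V\ge1/2$ as long as it has added fewer than $2^k$ cuts.

(b) There are $2k^2$ plants and one customer. The exact method has $R-V\ge1/4$ in each of its first $k$ iterations.

**Proof:** (a) Take $40k$ customers with equal demands and mutual distances $1/k$. There is one plant for each customer, with $c_{ii}=1-1/k$, $c_{ij}=1$ for $j\ne i$, $K_i=1$ and $f_i=1/(4k)$. Then $1\le R\le1+1/(4k)$. Shapiro's rule with one node gives the cut $u_j=1-1/k$, $v=0$, whose master value is at least $R-1/k$.

By the trivial cut, a trial solution $\tilde y$ of the exact method opens at most $4k+1\le5k$ plants. An optimal dual solution satisfies $u_j=\min\{c_{ij}+v_i:\tilde y_i=1\}$. Let $t$ be the least $v_i$ of an open plant. Then $u_j\le1+t$, with equality when plant $j$ is closed. Every closed plant thus has $v_j\ge t+1/k$.

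Let $y$ open $2k$ plants, of which $a$ are closed in $\tilde y$. The value of the cut at $y$ is at most

$$\tfrac12+1+t-2kt-a/k\le\tfrac32-a/k.$$

This exceeds $1/2$ only if $y$ and $\tilde y$ share more than $k$ plants. For a uniformly random such $y$, the probability of that event is at most $\binom{2k}k8^{-k}\le2^{-k}$. The trivial cut has value $1/2$ at $y$. So fewer than $2^k$ added cuts leave $V\le1/2$.

(b) For $t=1,\dots,k$, take $2k$ plants of type $t$, each with capacity 1, unit cost $c_t=1-t/(2k)$ and fixed charge $f_t=(4k)^{t-k}/(8k)$. Then $R\ge1/2$. We claim that iteration $t$ has $V\le2kf_t\le1/4$. Since higher types have fixed charges above $2kf_t$, the claim implies that iteration $t$ opens only types up to $t$.

The claim is clear for $t=1$. If it holds before iteration $t$, then every added cut has $u\ge c_{t-1}$. At the solution that opens exactly the plants of type $t$, such a cut has value at most

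$$2kf_t+u-2k(u-c_t)\le2kf_t+c_{t-1}-1\le2kf_t.$$

The trivial cut has value $2kf_t$ there, and the claim follows. ||

By Corollary 1, the rounded aggregated method closes the gap to $1/5$ within 16 iterations on both families, provided that $k\ge15$ in (a).

Our results count cuts and iterations for an additive tolerance; they do not bound the work of solving a master problem. The upper bounds remain valid under arbitrary side constraints on $y$. Nor must the centers be optimal. An $\alpha$-approximation algorithm for the $s$-median problem reaches error $\eta$ with at most $S(\eta/\alpha)$ centers, and the argument for (9) then gives $\Phi(\varepsilon/(45\alpha))$ iterations. The lower bounds in Theorems 1 and 2 concern certificates, so they also apply to Pareto-optimal cuts [10] and to cuts generated at fractional points.

Convergence results are known for inexact cuts (Zakeri et al. [17], Fang et al. [5]) and for adaptively refined aggregations (Song and Luedtke [16], Ramírez-Pico et al. [12]). The usual iteration bounds count location vectors or dual extreme points, or cover the space of master variables as in Lan [9], and these grow with the number of plants. We know of no earlier bound that depends on the customers alone and is matched, for each set of customers, by a lower bound on certificates.

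Counting rounded Lipschitz functions goes back to Kolmogorov and Tikhomirov [8]. Later estimates use covering numbers of the space [3, 7] or treat particular classes of measures [2]. The least number of vectors that serve $L$ within ε is its one-sided bracketing number, in the terminology of Reiß and Schmidt-Hieber [13]. Applying the rounding in (4) to the values of any $g\in L$ at the centers gives a vector that serves $g$ within ε. Lemma 4 and the count in (9) therefore place this number between $\Phi(30e\varepsilon)$ and $\Phi(\varepsilon/45)$ for every finite metric probability space of diameter at most 1. The random experiment in Lemma 4 adapts the boundary model of [13] and the sampling argument of Clarkson and Shor [4]. The walk around the tree in Lemma 2 is borrowed from the analysis of insertion heuristics [14].
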